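# Optimal Approximation of Nearly Conservative Denoisers by Cocoercive Conservative Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cocoercive conservative (CoCo) denoiser is the proximal operator of a weakly convex prior, which gives plug-and-play (PnP) methods an objective. Training, however, only makes the antisymmetric part of the Jacobian small. We ask how far such a denoiser can be from a true CoCo denoiser. We prove that a $\gamma$-cocoercive denoiser with Jacobian asymmetry at most $\epsilon$ lies within $64\,\epsilon\log_2(2/(\gamma\epsilon))$ of a $\gamma$-CoCo denoiser, uniformly on any unit ball and in every dimension. The logarithm cannot be removed, even if all proximal operators of nonconvex functions are allowed. It is an effect of high dimension: in dimension $n$ the distance to these operators is at most $30n\epsilon$, and any bound linear in $\epsilon$ must lose a factor of order at least $\sqrt n$. The linear bound comes from a decomposition of any field with bounded curl into a gradient and a bounded monotone field. As an application, PnP methods with a nearly conservative denoiser reach approximately stationary points of a model with one fixed weakly convex prior.

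## 1 Introduction

Variational methods restore an image $u\in V=\mathbb R^n$ by solving
$$\min_{u\in V}F(u)+G(u),\tag{1}$$
where $F$ is a prior and $G$ is a closed, convex and proper fidelity, such as the Poisson negative log-likelihood.

**Plug-and-play methods.** PnP methods [2] use a learned denoiser $D$ in place of the proximal operator of $F$. Wei et al. [1] showed that a CoCo denoiser is the proximal operator of a weakly convex function, and proved convergence of two PnP methods to stationary points. They promote the CoCo property by penalizing the spectral norms $\|2\gamma J-I\|_*$ and $\|J-J^\top\|_*$, where $J=\nabla D$.

**Challenges.** Cocoercivity is an inequality, which a trained network can satisfy with a margin. Conservativeness is the identity $J=J^\top$, which a penalty cannot be expected to achieve exactly. If it fails at a single point, $D$ is not the proximal operator of any function [4].

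**Exact structure.** The characterizations of proximal operators by Moreau [3] and by Gribonval and Nikolova [4] give no estimate when their hypotheses hold approximately. Reehorst and Schniter [5] observed that common denoisers have asymmetric Jacobians. Other works impose the required structure through the architecture [6, 7], or assume a bound on the distance to an ideal denoiser [8].

**Stability and decompositions.** Hyers and Ulam [9] approximate the values of an approximately convex function, with a constant depending on $n$. Páles [10] obtains a Lipschitz error in one dimension. Gemp and Mahadevan [11] control the path dependence of line integrals of a monotone field by its curl. Asplund [12] splits a monotone operator into a subdifferential and an acyclic part, with no bound in terms of the curl.

A natural approach would be to subtract from $D$ a field with the same curl and Lipschitz constant $O(\epsilon)$. Such a field need not exist, already in the plane, by results of Preiss [13] and McMullen [14]; see also [15]. One-sided constraints are known to restore some endpoint estimates for non-elliptic operators [16], and Section 3 gives a result in that spirit.

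**Motivations.** The training strategy of [1] suggests a question: *is a cocoercive denoiser with a nearly symmetric Jacobian close, at every input in a given ball, to a CoCo denoiser, however many pixels there are?* Approximating potentials is not enough to get the right rate, since an error $\epsilon$ in a potential generally controls its gradient only to order $\sqrt\epsilon$. We know of no earlier uniform bound on this distance in terms of the asymmetry.

**Contributions.**

- We prove a dimension-free bound of order $\epsilon\log(2/(\gamma\epsilon))$, with no loss in $\gamma$.
- We show that this order is optimal.
- We give a monotone counterpart of the Helmholtz decomposition. It makes the rate linear in each fixed dimension, with best constant between $c\sqrt n$ and $30n$.
- We deduce approximate stationarity for the two PnP methods of [1].

## 2 Nearly conservative denoisers

This section defines the distance to proximal operators, bounds it, and shows that the bound is sharp. Throughout, $n\ge2$, $B$ is the closed unit ball, $\operatorname{sym}M=(M+M^\top)/2$, and $c,C$ denote positive absolute constants.

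### 2.1 Distance to proximal operators

A map $D:V\to V$ is *$\gamma$-cocoercive*, with $\gamma>0$, if
$$\langle D(x)-D(y),x-y\rangle\ge\gamma\|D(x)-D(y)\|^2\qquad\text{for all }x,y.$$
For $D\in\mathcal C^1$ this is equivalent to $\|2\gamma J-I\|_*\le1$ everywhere [1, Lemma 2.1]. The map is *$\gamma$-CoCo* if it is also a gradient. By the Baillon–Haddad theorem [21], the $\gamma$-CoCo maps are exactly the $1/\gamma$-Lipschitz gradients of convex functions. We do not require them to be $\mathcal C^1$.

For $\epsilon>0$, we call $D\in\mathcal C^1(V;V)$ *$\epsilon$-conservative* if
$$\|J(x)-J(x)^\top\|_*\le\epsilon\qquad\text{for all }x\in V.$$
Every $\gamma$-cocoercive $\mathcal C^1$ map is $1/\gamma$-conservative, so the range of interest is $\gamma\epsilon\le1$.

Every proximal operator, even of a nonconvex function, is a selection of the subdifferential of a convex function [4]. Hence
$$d(D):=\inf\Big\{\operatorname*{ess\,sup}_{B}\|D-\nabla\psi\|:\ \psi\text{ convex and finite on }\operatorname{int}B\Big\}$$
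is a lower bound for the uniform distance on $B$ from $D$ to any proximal operator.

### 2.2 Approximation by CoCo denoisers

Define the *work* of $D$ along a segment by
$$W(x,y)=\int_0^1\langle D(x+s(y-x)),y-x\rangle\,ds.$$
A potential of $D$ would satisfy $\phi(y)-\phi(x)=W(x,y)$. We ask for this only on average. Call a random vector $Z$ *centered* if it takes finitely many values and $\mathbb EZ=0$, and put
$$\Delta\phi(x;Z)=\mathbb E\big[\phi(x+Z)-\phi(x)-W(x,x+Z)\big].$$

**Lemma 2.1** (Proof in Appendix A.2). *Let $D$ be $\epsilon$-conservative and let $N\ge0$ be an integer. There is $\phi:V\to\mathbb R$ such that, for all $x$ and all centered $Z$,*
$$|\phi(x)-W(0,x)|\le\epsilon\|x\|^2,\qquad|\Delta\phi(x;Z)|\le\epsilon\big((4N+1)\,\mathbb E\|Z\|^2+2^{-N}\|x\|^2\big).$$

Thus each fixed increase in curvature halves the remaining defect. The proof iterates a double envelope, in the spirit of Lasry and Lions [17].

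**Theorem 2.2** (Proof in Appendix A.3). *Let $D$ be $\gamma$-cocoercive and $\epsilon$-conservative, with $\gamma\epsilon\le1$. For every $x_0\in V$ there is a $\gamma$-CoCo denoiser $\hat D$ such that*
$$\|D(x)-\hat D(x)\|\le64\,\epsilon\log_2\!\Big(\frac2{\gamma\epsilon}\Big)\,\|x-x_0\|\qquad\text{for all }x\in V.$$

**Remark 2.3.** The linear growth in $\|x-x_0\|$ is necessary. The map
$$D(x)=\frac x{2\gamma}+\frac\epsilon2(-x_2,x_1,0,\dots,0)$$
satisfies the hypotheses and has circulation $\pi\epsilon r^2$ on a circle of radius $r$ in the first coordinate plane. In particular, $d(D)\ge\epsilon/2$.

### 2.3 Optimality of the logarithm

**Theorem 2.4** (Proof in Appendix A.5). *For all $n\ge2$ and $0<\gamma\epsilon\le1$, there is a smooth, $\gamma$-cocoercive, $\epsilon$-conservative map $D$ on $\mathbb R^n$ with*
$$d(D)\ge c\,\epsilon\log\min\Big\{n,\frac2{\gamma\epsilon}\Big\}.$$

**Remark 2.5.** Theorems 2.2 and 2.4 match up to a constant as soon as $n$ exceeds any fixed positive power of $2/(\gamma\epsilon)$. The logarithm in the example comes from the triangular truncation of the Hilbert matrix, as in Kwapień and Pełczyński [18].

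## 3 A monotone decomposition

The Helmholtz decomposition leaves a divergence-free remainder. We ask for a monotone remainder instead, since adding it to $D$ preserves monotonicity. Here $\partial$ is the usual subdifferential of a weakly convex function.

**Theorem 3.1** (Proof in Appendix A.6). *Let $D$ be $\epsilon$-conservative, $x_0\in V$ and $R>0$. On the closed ball of radius $2R$ about $x_0$ there is a finite, lower semicontinuous, weakly convex function $\psi$ such that:*

- *$A=\partial\psi-D$ is a monotone operator;*
- *$\|q\|\le30n\epsilon R$ whenever $q\in A(x)$ and $\|x-x_0\|\le R$.*

*If $D$ is monotone, then $\psi$ is convex.*

**Remark 3.2.** No bound on the Lipschitz constant of $D$ is involved. The curl of $D$ can always be cancelled by a monotone field of size $O(\epsilon)$, although it cannot always be cancelled by a field with Lipschitz constant $O(\epsilon)$ [13, 14].

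**Corollary 3.3** (Proof in Appendix A.7). *Let $D$ be $\gamma$-cocoercive and $\epsilon$-conservative, and let $0<\theta<1$. On any ball of radius $R$, $D$ is within $60n\epsilon R/\theta^2$ of a $(1-\theta)\gamma$-CoCo denoiser.*

Theorem 2.4 might suggest that the best linear constant is of order $\log n$. It is in fact polynomial in $n$.

**Theorem 3.4** (Proof in Appendix A.8). *Let $C_n$ be the least constant such that $d(D)\le C_n\epsilon$ for every $\epsilon>0$ and every cocoercive, $\epsilon$-conservative $D$ on $\mathbb R^n$. Then*
$$c\sqrt n\le C_n\le30n.$$

## 4 PnP methods with nearly conservative denoisers

Let $D$, $x_0$ and $\hat D=\nabla\psi$ be as in Theorem 2.2. Fix $0<t<1$ and $\beta>0$, and write $D^t=tD+(1-t)I$. Following [1], define
$$h=\tfrac{1-t}2\|\cdot\|^2+t\psi,\qquad F=\beta\big(h^*-\tfrac12\|\cdot\|^2\big).$$
Then $F$ is differentiable and weakly convex, and $\hat D^t=\operatorname{Prox}_{F/\beta}$. The prior $F$ does not depend on the fidelity or on the data.

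We run the methods of [1] with $D$ itself. The ADMM iteration is
$$u^{k+1}=\operatorname{Prox}_{G/\beta}(v^k-b^k),\quad v^{k+1}=D^t(u^{k+1}+b^k),\quad b^{k+1}=b^k+u^{k+1}-v^{k+1}.\tag{2}$$
With ${}^1G$ the Moreau envelope of $G$, the proximal envelope gradient descent iteration is
$$z^k=u^k-\beta^{-1}\nabla\,{}^1G(u^k),\qquad u^{k+1}=D^t(z^k).\tag{3}$$

**Theorem 4.1** (Proof in Appendix A.9). *For $R>0$, let $\eta=\frac{64\beta t}{1-t}R\,\epsilon\log_2\frac2{\gamma\epsilon}$.*

- *Every fixed point $(u,v,b)$ of (2) with $\|u+b-x_0\|\le R$ satisfies $\operatorname{dist}(0,\nabla F(u)+\partial G(u))\le\eta$.*
- *If $\beta>1$ and $\|z^k-x_0\|\le R$ for all $k$, then the iterates of (3) satisfy*
$$\liminf_k\|\nabla(F+{}^1G)(u^k)\|\le\frac{3\beta+1}{\beta-1}\,\eta.$$

**Remark 4.2.** The descent argument is standard for inexact methods; compare [8]. Theorem 2.2 supplies the prior and the mismatch bound, which such arguments otherwise assume.

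## 5 Conclusion and Limitation

The CoCo property is stable under small Jacobian asymmetry. The optimal dimension-free rate is $\epsilon\log(2/(\gamma\epsilon))$, and the distance to proximal operators is linear in $\epsilon$ in each fixed dimension.

Our hypotheses are pointwise bounds on all of $V$, which sampled penalties do not certify. The approximant is defined by envelopes, and we give no efficient way to evaluate it. Two questions remain open: the exact order of $C_n$, and whether a linear bound in fixed dimension can keep the same $\gamma$.

## A Technical Appendices

### A.1 Estimates on the work

Let $D$ be $\epsilon$-conservative. Differentiating under the integral and integrating by parts gives
$$\nabla_yW(x,y)=D(y)+\Omega(x,y)(y-x),\qquad\Omega(x,y)=\int_0^1s\,(J^\top-J)(x+s(y-x))\,ds.$$
The matrix $\Omega$ is antisymmetric and has norm at most $\epsilon/2$. Hence
$$\|\nabla_yW(x,y)-D(y)\|\le\tfrac\epsilon2\|y-x\|.\tag{4}$$
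Integrating the formula along $[y,z]$ and using $\langle\Omega(z-y),z-y\rangle=0$ gives the Stokes bound
$$|W(x,y)+W(y,z)-W(x,z)|\le\tfrac\epsilon2\|y-x\|\,\|z-y\|.\tag{5}$$
Also, $W(y,x)=-W(x,y)$, and $W$ is additive along each line.

### A.2 Proof of Lemma 2.1

Dividing $D$ by $\epsilon$, we may assume $\epsilon=1$. Say that $\phi$ has *type $(K,a,b)$* if, for all $x$ and all centered $Z$,
$$-K\,\mathbb E\|Z\|^2-a\|x\|^2\le\Delta\phi(x;Z)\le K\,\mathbb E\|Z\|^2+b\|x\|^2.$$
By (5), $\phi_0=W(0,\cdot)$ has type $(\frac14,\frac14,\frac14)$.

Let $\phi$ have type $(K,a,b)$ with $a\le1$, and define
$$\tilde\phi(x)=\inf_{Z\text{ centered}}\mathbb E\big[\phi(x+Z)-W(x,x+Z)+(K+1)\|Z\|^2\big].\tag{6}$$
The expectation equals $\phi(x)$ for $Z=0$, and is always at least $\phi(x)+\mathbb E\|Z\|^2-a\|x\|^2$. Therefore
$$\phi-a\|\cdot\|^2\le\tilde\phi\le\phi,$$
and the infimum may be restricted to $Z$ with $\mathbb E\|Z\|^2\le a\|x\|^2$. Given $\eta>0$, call such a $Z$ *good at $x$* if it attains the infimum up to $\eta$. Fix a centered $Y$.

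**Part 1: the lower bound improves.** Conditionally on $Y$, choose $Z$ good at $x+Y$. Then $Y+Z$ is centered, and
$$\mathbb E\|Y+Z\|^2=\mathbb E\|Y\|^2+\mathbb E\|Z\|^2,\qquad\mathbb E\|Z\|^2\le a\big(\|x\|^2+\mathbb E\|Y\|^2\big).$$
Use $Y+Z$ in (6), and apply (5) to the points $x$, $x+Y$, $x+Y+Z$. This gives
$$\tilde\phi(x)\le\mathbb E\big[\tilde\phi(x+Y)-W(x,x+Y)\big]+\eta+(K+1)\mathbb E\|Y\|^2+\tfrac12\mathbb E\big[\|Y\|\|Z\|\big].$$
Since $\frac12\|Y\|\|Z\|\le\frac12\|Y\|^2+\frac18\|Z\|^2$, letting $\eta\to0$ yields
$$\Delta\tilde\phi(x;Y)\ge-(K+2)\mathbb E\|Y\|^2-\tfrac a8\|x\|^2.$$

**Part 2: the upper bound is nearly preserved.** Now choose $Z$ good at $x$ and independent of $Y$, and use it in (6) at each point $x+Y$. By (5), the works along the two paths
$$x\to x+Y\to x+Y+Z\qquad\text{and}\qquad x\to x+Z\to x+Y+Z$$
differ by at most $\|Y\|\|Z\|$. Hence
$$\mathbb E\big[\tilde\phi(x+Y)-W(x,x+Y)\big]\le\tilde\phi(x)+\eta+\mathbb E\,\Delta\phi(x+Z;Y)+\mathbb E\big[\|Y\|\|Z\|\big].$$
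We have $\mathbb E\|x+Z\|^2\le(1+a)\|x\|^2$ and $\|Y\|\|Z\|\le2\|Y\|^2+\frac18\|Z\|^2$. Letting $\eta\to0$ and recalling Part 1, we find that $\tilde\phi$ has type
$$\big(K+2,\ \tfrac a8,\ (1+a)b+\tfrac a8\big).$$

**Part 3: iteration.** If $b\le1$, the same construction applies to $(-\phi,-D)$. After changing the sign back, it raises $\phi$ by at most $b\|\cdot\|^2$ and produces type $(K+2,(1+b)a+\frac b8,\frac b8)$. For $a\le\frac14$, the two operations in turn give
$$(K,a,a)\ \longrightarrow\ \big(K+2,\tfrac a8,\tfrac{11a}8\big)\ \longrightarrow\ \big(K+4,\tfrac a2,\tfrac a2\big).$$
The first lowers the function and the second raises it, so the net change is at most $\frac{11a}8\|\cdot\|^2$.

After $N$ rounds from $\phi_0$, the type is $(4N+\frac14,2^{-N-2},2^{-N-2})$, and the total change is at most $\frac{11}{16}\|\cdot\|^2$. ∎

### A.3 Proof of Theorem 2.2

Replacing $D$ by $\gamma(D(x_0+\cdot)-D(x_0))$ and $\epsilon$ by $\gamma\epsilon$, we may assume $\gamma=1$, $x_0=0$, $D(0)=0$ and $\epsilon\le1$. Then $D$ is monotone and $1$-Lipschitz, so
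$$0\le W(x,x+h)-\langle D(x),h\rangle\le\tfrac12\|h\|^2.\tag{7}$$

**Part 1: a smooth convex potential.** Put $N=\lceil\log_2(1/\epsilon)\rceil$, $K=(4N+1)\epsilon$ and $L=1+4K$. Take $\phi$ from Lemma 2.1 and let $f=\phi+K\|\cdot\|^2$. Then
$$-\epsilon^2\|x\|^2\le\Delta f(x;Z)\le2K\,\mathbb E\|Z\|^2+\epsilon^2\|x\|^2.\tag{8}$$
By (7), it follows that
$$-\epsilon^2\|x\|^2\le\mathbb Ef(x+Z)-f(x)\le\tfrac L2\mathbb E\|Z\|^2+\epsilon^2\|x\|^2.$$
With $Z$ ranging over centered vectors, define
$$g(x)=\sup_Z\mathbb E\big[f(x+Z)-\tfrac L2\|Z\|^2\big],\qquad\psi(x)=\inf_Z\mathbb E\,g(x+Z).$$
The last inequalities give $f\le g\le f+\epsilon^2\|\cdot\|^2$, and then
$$|\psi-f|\le\epsilon^2\|\cdot\|^2.\tag{9}$$

The function $\psi$ is the convex envelope of $g$. Likewise, $\frac L2\|\cdot\|^2-g$ is the convex envelope of $\frac L2\|\cdot\|^2-f$. Consequently
$$\tfrac L2\|x\|^2-\psi(x)=\sup_Z\mathbb E\big[\tfrac L2\|x\|^2-g(x+Z)\big]$$
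is a supremum of convex functions of $x$. So $\psi$ is convex and differentiable, with $L$-Lipschitz gradient.

**Part 2: comparison of gradients.** Fix $x\ne0$, and let $p=\nabla\psi(x)-D(x)$ and
$$\omega(h)=\psi(x+h)-\psi(x)-W(x,x+h).$$
We use three estimates.

- By (7) and the smoothness of $\psi$, we have $\omega(h)\le\langle p,h\rangle+\frac L2\|h\|^2$.
- By Lemma 2.1 and (9), $\psi$ is within $2\epsilon\|\cdot\|^2$ of $W(0,\cdot)+K\|\cdot\|^2$. With (5), this gives $\omega(h)\le(3K+\frac{21}2\epsilon)\|x\|^2$ when $\|h\|=\|x\|$.
- By (8) and (9), we have $\mathbb E\,\omega(Z)\ge-4\epsilon^2\|x\|^2$ when $Z$ is centered and $\mathbb E\|Z\|^2\le\|x\|^2$.

If $p\ne0$, take $h=\|x\|p/\|p\|$. Let $Z=h$ with probability $\epsilon/(1+\epsilon)$, and $Z=-\epsilon h$ otherwise. Then
$$-8\epsilon^2\|x\|^2\le\epsilon\,\omega(h)+\omega(-\epsilon h)\le\epsilon\big(3K+\tfrac{21}2\epsilon+\tfrac L2\epsilon\big)\|x\|^2-\epsilon\|p\|\|x\|.$$
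Since $\frac L2\epsilon\le\frac\epsilon2+2K$, we obtain $\|p\|\le(5K+19\epsilon)\|x\|$. By continuity this also holds at $x=0$.

The map $\hat D=\nabla\psi/L$ is $1$-CoCo. Using $\|D(x)\|\le\|x\|$, we get
$$\|\hat D(x)-D(x)\|\le\|p\|+4K\|x\|\le(36N+28)\,\epsilon\|x\|\le64\,\epsilon\log_2(2/\epsilon)\,\|x\|.\qquad∎$$

### A.4 A lifting lemma

Both lower bounds use one extra coordinate to make a field cocoercive while keeping it nearly flat in prescribed directions. Fix $\rho\in\mathcal C_c^\infty(\mathbb R)$ with $\rho(s)=s^2/2$ on $[-1,1]$ and $\rho''\le1$ everywhere.

**Lemma A.1.** *Let $\alpha:\mathbb R^m\to\mathbb R^m$ be smooth and let $v_1,\dots,v_k$ be unit vectors. Let $a_i$ be smooth functions with $\partial_{v_i}a_i=\langle\alpha,v_i\rangle$. Suppose that $b\ge1$ bounds $\|\nabla\alpha\|_*$, $|a_i|$, $\|\nabla a_i\|$ and $\|\nabla^2a_i\|_*$. For $0<\tau\le1$, there is a smooth $\Phi$ on $\mathbb R^m\times\mathbb R$ such that*
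$$E(x,y)=(\alpha(x),0)+\nabla\Phi(x,y)$$
*is $c\tau^2b^{-4}$-cocoercive and*
$$\langle E(x,i\tau),(v_i,0)\rangle=3\langle x,v_i\rangle\qquad\text{whenever }|\langle x,v_i\rangle|\le1.\tag{10}$$

*Proof.* Fix $\chi\in\mathcal C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi(0)=1$. Let $\Lambda=6b^2$ and
$$\Phi(x,y)=\tfrac{\Lambda+3}2\|x\|^2+\tfrac M2y^2-\sum_{i=1}^k\chi(y/\tau-i)\big(a_i(x)+\Lambda\rho(\langle x,v_i\rangle)\big).$$
Equation (10) follows by differentiation.

Let $S=\operatorname{sym}\nabla E$. Near any $y$ at most one summand is nonzero, say the $i$th, with weight $\theta=\chi(y/\tau-i)$. Put $Q=\operatorname{sym}\nabla\alpha-\nabla^2a_i$. Then
$$S_{xx}=3I+(1-\theta)(\operatorname{sym}\nabla\alpha+\Lambda I)+\theta\big(Q+\Lambda(I-\rho''v_iv_i^\top)\big).$$
We have $\langle Qv_i,v_i\rangle=0$ and $\|Q\|_*\le2b$. For $h=sv_i+h'$ with $h'\perp v_i$, it follows that
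$$\langle Qh,h\rangle\ge-4b|s|\|h'\|-2b\|h'\|^2\ge-s^2-\Lambda\|h'\|^2.$$
Since $\rho''\le1$, this gives $S_{xx}\succeq2I$. Moreover,
$$\|S_{xx}\|_*\le Cb^2,\qquad\|S_{xy}\|\le Cb^2/\tau,\qquad|S_{yy}-M|\le Cb^2/\tau^2.$$
Taking $M$ to be a large absolute multiple of $b^4/\tau^2$ gives $I\preceq S\preceq Cb^4\tau^{-2}I$.

The antisymmetric part of $\nabla E$ has norm at most $b$. Hence, for all $h$,
$$\|\nabla E\,h\|^2\le(2\|S\|_*+2b^2)\,\langle\nabla E\,h,h\rangle.$$
This says that $\|2\gamma\nabla E-I\|_*\le1$ for $\gamma=c\tau^2b^{-4}$. ∎

### A.5 Proof of Theorem 2.4

**Part 1: the field.** Let $2\le m\le n-1$. Let $H$ be the $m\times m$ matrix with $H_{ij}=1/(i-j)$ for $i\ne j$ and zero diagonal. Hilbert's inequality states that $\|H\|_*\le\pi$. Define
$$q_i(x)=\sum_jH_{ij}\rho(x_j),\qquad\alpha_i(x)=\rho'(x_i)q_i(x),\qquad a_i(x)=\rho(x_i)q_i(x).$$
As $q_i$ does not depend on $x_i$, we have $\partial_ia_i=\alpha_i$. With $P=\operatorname{diag}(\rho'(x_i))$,
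$$\nabla\alpha=\operatorname{diag}\big(\rho''(x_i)q_i(x)\big)+PHP.$$
So $\alpha$ is $\kappa$-conservative, where $\kappa=2\pi\|\rho'\|_\infty^2$ is an absolute constant.

Since $|q_i|\le C\log m$ and the rows of $H$ have norm at most $\pi$, Lemma A.1 applies with $v_i=e_i$, $b=C\log m$ and $\tau=m^{-1/2}$. It gives a field $E$ that is $\kappa$-conservative and $c_1m^{-2}$-cocoercive, with $c_1$ absolute.

**Part 2: a random loop.** Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and let $X_i=\sum_{j\le i}\sigma_je_j$. For $i=1,\dots,m$, travel along
$$(X_{i-1},(i-1)\tau)\to(X_{i-1},i\tau)\to(X_i,i\tau),$$
and call the second of these segments the *$i$th step*. Then return straight to the origin. The loop lies in the ball of radius $\sqrt{2m}$. The segments other than the steps have total length at most $3\sqrt m$.

The circulation of $E$ equals that of $(\alpha,0)$. For the latter field, the segments in the $y$ direction contribute nothing. The return segment contributes nothing either, because for $0\le s\le1$,
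$$\langle\alpha(sX_m),X_m\rangle=\tfrac{s^3}2\sum_{i,j}H_{ij}=0.$$
The $i$th step contributes
$$a_i(X_i)-a_i(X_{i-1})=\frac14\sum_{j<i}\frac1{i-j}\ge\frac14\log i.$$
So the circulation is at least $\frac m4(\log m-1)$.

Let $R=2\sqrt m$. Suppose $\psi$ is convex and $\operatorname{ess\,sup}\|E-\nabla\psi\|<\delta R$ on the ball of radius $R$. After mollifying, we may assume that $\psi$ is smooth and convex, with $\|E-\nabla\psi\|\le\delta R$, on the ball of radius $\sqrt{2m}$.

The field $E-\nabla\psi$ has the same circulation as $E$. On each step, the work of $E$ is $\frac32$ by (10), and the expected work of $\nabla\psi$ is nonnegative by Jensen's inequality. On the other segments we use the uniform bound. Therefore
$$\tfrac m4(\log m-1)\le\tfrac32m+6\delta m,\qquad\text{that is,}\qquad\delta\ge\frac{\log m-7}{24}.$$

**Part 3: scaling.** Put $D(z)=\frac\epsilon{\kappa R}E(Rz)$, and extend it to $\mathbb R^n$ by $(z,z')\mapsto(D(z),0)$. This map is $\epsilon$-conservative, and it is $\gamma$-cocoercive if $m^2\le\kappa c_1/(\gamma\epsilon)$. Applying Part 2 in the subspace $z'=0$ gives
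$$d(D)\ge\frac{\epsilon(\log m-7)}{24\kappa}.$$
Take the largest admissible $m$. This proves the theorem when $\min\{n,2/(\gamma\epsilon)\}$ exceeds an absolute constant. Remark 2.3 covers the remaining cases. ∎

### A.6 Proof of Theorem 3.1

By translation and scaling, assume $x_0=0$ and $R=\frac12$. We construct $\psi$ by Perron's method, and bound it by an integral argument in the style of the Alexandrov–Bakelman–Pucci estimate.

**Part 1: the envelope.** Call $f:B\to\mathbb R$ *$W$-convex* if, for each $x\in B$, the function $f-W(x,\cdot)$ is convex on every segment of $B$ through $x$. Since $W$ is additive along lines, this is a local property. It is preserved by pointwise suprema.

Let $\phi_0=W(0,\cdot)$, and let $\psi$ be the supremum of all lower semicontinuous $W$-convex functions below $\phi_0$. With $\Lambda=\max_B\|J\|_*$, this family contains $\frac\Lambda2\|\cdot\|^2$ minus a large constant. So $\psi$ is finite and is the largest member of the family.

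The function $\psi_\Lambda=\psi+\frac\Lambda2\|\cdot\|^2$ is convex. If $D$ is monotone, then $W(x,\cdot)$ is convex on lines through $x$, so $\psi$ itself is convex.

Extend $\psi$ by $+\infty$ outside $B$, and let $A=\partial\psi-D$. By convexity along rays, $q\in A(x)$ if and only if
$$\psi(y)\ge\psi(x)+W(x,y)+\langle q,y-x\rangle\qquad\text{for all }y\in B.\tag{11}$$
Adding two such inequalities shows that $A$ is monotone.

For $p\in V$, apply Brouwer's theorem to the self-map
$$x\mapsto\operatorname{Prox}_{\psi_\Lambda}\big(x+\Lambda x+D(x)+p-\tfrac\epsilon2x\big)$$
of $B$. A fixed point satisfies $p-\frac\epsilon2x\in A(x)$. Thus $w=(A+\frac\epsilon2I)^{-1}$ maps all of $V$ into $B$. By monotonicity it is single-valued and Lipschitz, with
$$\langle w(p')-w(p),p'-p\rangle\ge\tfrac\epsilon2\|w(p')-w(p)\|^2.\tag{12}$$

**Part 2: the divergence of $w$.** Suppose $w$ is differentiable at $p$, and $x=w(p)$ satisfies $\psi(x)<\phi_0(x)$. We claim that
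$$\operatorname{div}w(p)\ge\frac1{2\epsilon}.\tag{13}$$
Let $q=p-\frac\epsilon2x$ and
$$g(y)=\psi(y)-\psi(x)-W(x,y)-\langle q,y-x\rangle.$$
By (11), $g\ge0$ on $B$.

Suppose first that $g(x+h)\ge3\mu\|h\|^2$ for some $\mu>0$ and all small $h$ with $x+h\in B$. Put
$$Q(x+h)=\psi(x)+\langle q+D(x),h\rangle+\tfrac12\langle J(x)h,h\rangle+\mu\|h\|^2+\tfrac{\mu r^2}8.$$
For small $r$, on $B\cap\{\|h\|\le r\}$ the function $Q$ is $W$-convex and lies below $\phi_0$. On the same set, Taylor expansion of $W$ gives $\psi-Q\ge\mu\|h\|^2-\mu r^2/8$, which is positive for $\|h\|\ge r/2$. Replacing $\psi$ by $\max\{\psi,Q\}$ there produces a member of the family that exceeds $\psi$ at $x$. This is a contradiction.

Hence there are $y_k\in B\setminus\{x\}$ with $y_k\to x$ and $g(y_k)=o(\|y_k-x\|^2)$. Let $x_k$ minimize $g+\frac12\|\cdot-y_k\|^2$ on $B$. Then $\|x_k-y_k\|^2\le2g(y_k)$. So $x_k\to x$, we have $x_k\ne x$ for large $k$, and $\|x_k-y_k\|=o(\|x_k-x\|)$. The optimality condition gives
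$$q_k:=q+\nabla_yW(x,x_k)-D(x_k)+y_k-x_k\in A(x_k).$$
Put $p_k=q_k+\frac\epsilon2x_k$, so that $w(p_k)=x_k$ and $p_k\ne p$. By (4),
$$\|p_k-p\|\le(\epsilon+o(1))\|x_k-x\|.$$
Now (12) yields
$$\langle w(p_k)-w(p),p_k-p\rangle\ge\big(\tfrac1{2\epsilon}-o(1)\big)\|p_k-p\|^2.$$
Thus $\operatorname{sym}\nabla w(p)$ has an eigenvalue at least $1/(2\epsilon)$. It is positive semidefinite by (12), so (13) follows.

**Part 3: the bound.** Since $\|w\|\le1$, the divergence theorem shows that the mean of $\operatorname{div}w$ over the ball $\|p\|\le3n\epsilon$ is at most $1/(3\epsilon)$. By (13) and Rademacher's theorem, some $p$ in this ball has $\psi(x)=\phi_0(x)$ at $x=w(p)$.

The corresponding $q$ has norm at most $(3n+\frac12)\epsilon$. By (11) and (5),
$$\phi_0-(6n+2)\epsilon\le\psi\le\phi_0\qquad\text{on }B.$$
Finally, let $\|x'\|\le\frac12$ and $0\ne q'\in A(x')$. Apply (11) at $x'$ with $y=x'+q'/(2\|q'\|)$, and use (5) again:
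$$\tfrac12\|q'\|\le\psi(y)-\psi(x')-W(x',y)\le(6n+2)\epsilon+\tfrac\epsilon8.$$
As $n\ge2$, this gives $\|q'\|\le15n\epsilon=30n\epsilon R$. ∎

### A.7 Proof of Corollary 3.3

Let $\gamma'=(1-\theta)\gamma$ and $P=I-\gamma'D$. Since $\gamma'D$ is $(1-\theta)$-Lipschitz, $P$ is a $\mathcal C^1$ diffeomorphism, and $M=\nabla P$ satisfies $\|M^{-1}\|_*\le1/\theta$. By cocoercivity, $P$ is non-expansive and $T=D\circ P^{-1}$ is monotone. Moreover,
$$(\nabla T-\nabla T^\top)\circ P=M^{-\top}(J-J^\top)M^{-1},$$
so $T$ is $\epsilon/\theta^2$-conservative.

Let $x_0$ be the center of the given ball. Apply Theorem 3.1 to $T$ at $P(x_0)$ to obtain a convex $\psi$, extended by $+\infty$. The map $\hat D=(I-\operatorname{Prox}_{\gamma'\psi})/\gamma'$ is the gradient of a Moreau envelope, so it is $\gamma'$-CoCo.

For $\|x-x_0\|\le R$, take $g\in\partial\psi(P(x))$. Then $\|g-D(x)\|\le30n\epsilon R/\theta^2$. We have $\hat D(P(x)+\gamma'g)=g$ and $x=P(x)+\gamma'D(x)$, so $\|\hat D(x)-g\|\le\|D(x)-g\|$. The triangle inequality finishes the proof. ∎

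### A.8 Proof of Theorem 3.4

The upper bound is Theorem 3.1, and Remark 2.3 gives $C_n\ge\frac12$. It remains to prove the lower bound for large $n$. Put $m=n-1$ and $\lambda=\sqrt{(m-1)/2}$.

A *split* writes a matrix as the midpoint of two matrices whose difference has rank one. We use two known results.

- **Convex integration** [20, Section 3]. Let $U$ be a bounded open set of $m\times m$ matrices. Suppose finitely many successive splits take $0$ to matrices that all lie in $U$. Then there is a Lipschitz $\alpha:\mathbb R^m\to\mathbb R^m$, vanishing outside the unit ball, with $\|\alpha\|\le1$ and $\nabla\alpha\in U$ almost everywhere in that ball.
- **Jensen's lemma** [19, Lemma A.3]. If a weakly convex function has a strict local maximum, then its Alexandrov Hessian is negative semidefinite on a set of positive measure.

**Part 1: a field that expands everywhere.** Let $\mathcal K$ be the set of matrices with $\|M-M^\top\|_*\le2$ and $\lambda_{\max}(\operatorname{sym}M)\ge\lambda$.

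Suppose $M$ is symmetric and supported on the first $j<m$ coordinates. Let $e\in\mathbb R^j$ be a unit vector with $s=\langle Me,e\rangle\in[0,\lambda)$, and put $f=e_{j+1}$. Split $M$ into $M\pm fe^\top$. Then split each of these, in the direction $(\pm e-\lambda f)f^\top$, into
$$M\pm(fe^\top-ef^\top)+\lambda ff^\top\qquad\text{and}\qquad M'=M\pm(fe^\top+ef^\top)-\lambda ff^\top.$$
The first matrix lies in $\mathcal K$. The second is symmetric and supported on $j+1$ coordinates. The largest eigenvalue $s'$ of its compression to $\operatorname{span}(e,f)$ satisfies $(s'-s)(s'+\lambda)=1$. So either $s'\ge\lambda$ and $M'\in\mathcal K$, or $s'\ge s+1/(2\lambda)$.

Start from $M=0$ and $j=1$. Since $(m-1)/(2\lambda)=\lambda$, every branch reaches $\mathcal K$ within $m-1$ rounds. Convex integration, applied to a small neighborhood of the final matrices, gives $\alpha$ with
$$\|\nabla\alpha-\nabla\alpha^\top\|_*\le3,\qquad\lambda_{\max}(\operatorname{sym}\nabla\alpha)>\lambda-1$$
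almost everywhere in the unit ball.

**Part 2: lifting.** Let $\alpha^k\to\alpha$ be mollifications, and let $v_1,v_2,\dots$ be dense in the unit sphere. Apply Lemma A.1 to $\alpha^k$ and $v_1,\dots,v_k$, with $\tau=1/k$ and
$$a_i(x)=\int_{-\infty}^0\langle\alpha^k(x+sv_i),v_i\rangle\,ds.$$
These functions and their derivatives are bounded, because $\alpha^k$ has compact support. We obtain cocoercive, $3$-conservative fields $E^k=(\alpha^k,0)+\nabla\Phi^k$ on $\mathbb R^n$.

Choose convex $\psi^k$ with $\|E^k-\nabla\psi^k\|\le3C_n+1$ almost everywhere in $B$. Then $g^k=\psi^k-\Phi^k$ is $\ell$-Lipschitz, where $\ell=3C_n+2$. Normalize $g^k(0)=0$ and pass to a uniformly convergent subsequence. Let $g$ be the restriction of the limit to $y=0$.

By (10) and the convexity of $\psi^k$, for $i<k$ we have, in the sense of distributions,
$$\partial_{v_i}^2g^k(\cdot,i/k)\ge\partial_{v_i}\langle\alpha^k,v_i\rangle-3.$$
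Let $k\to\infty$ with $i$ fixed, and then use the density of the $v_i$. This gives $\nabla^2g\succeq\operatorname{sym}\nabla\alpha-3I$ in distributions on the open unit ball of $\mathbb R^m$. So $g$ is weakly convex, and its Alexandrov Hessian has an eigenvalue above $\lambda-4$ almost everywhere.

**Part 3: a maximum principle.** Since $g$ is $\ell$-Lipschitz, $g-(\ell+1)\|\cdot\|^2$ attains its maximum over the closed unit ball at an interior point $\hat x$. Subtracting $\frac12\|\cdot-\hat x\|^2$ makes this maximum strict. By Jensen's lemma, $\nabla^2g\preceq(2\ell+3)I$ on a set of positive measure. Hence $\lambda-4<6C_n+7$, and so
$$C_n\ge\frac{\sqrt{(n-2)/2}-11}6.\qquad∎$$

### A.9 Proof of Theorem 4.1

The function $h$ is $(1-t)$-strongly convex, so $\nabla h^*=(\hat D^t)^{-1}$ is $1/(1-t)$-Lipschitz. If $\|z-x_0\|\le R$ and $v=D^t(z)$, Theorem 2.2 gives
$$\|\nabla F(v)-\beta(z-v)\|=\beta\,\|\nabla h^*(D^t(z))-\nabla h^*(\hat D^t(z))\|\le\eta.\tag{14}$$
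At a fixed point of (2), we have $u=v$ and $-\beta b\in\partial G(u)$. The first claim is (14) with $z=u+b$.

For the second claim, put $\Psi=F+{}^1G$ and $s^k=u^{k+1}-u^k$. By (14),
$$\|\nabla F(u^{k+1})+\nabla\,{}^1G(u^k)+\beta s^k\|\le\eta.$$
The function $F+\frac\beta2\|\cdot\|^2$ is convex, and $\nabla\,{}^1G$ is $1$-Lipschitz. Therefore
$$\Psi(u^{k+1})-\Psi(u^k)\le\eta\|s^k\|-\tfrac{\beta-1}2\|s^k\|^2,\qquad\|\nabla\Psi(u^{k+1})\|\le\eta+(\beta+1)\|s^k\|.$$
The iterates $u^{k+1}=D^t(z^k)$ are bounded, so $\Psi(u^k)$ is bounded below. The first inequality then forces $\liminf_k\|s^k\|\le2\eta/(\beta-1)$, and the second gives the claim. ∎
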